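\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rT}{\mathrm{T}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Sharp error exponents for MIM]{Sharp Error Exponents for the Deep Mixed Residual Method for High-order Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

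\begin{abstract}
We study the deep mixed residual method (MIM) for $\Delta^nu=f$ on the unit cube, with a Barron solution, two-layer networks of width $m$, and $N$ random samples. For the Dirichlet condition, Bai, Chen, Du and Sun bounded the squared $H^1\times H(\mathrm{div})$ error by $m^{-1/2}+N^{-1/4}$. For the same losses and networks we prove, up to a logarithm, the bound $m^{-6/7}+N^{-6/7}$ for solutions in $\cB^{2n+2}$ and $m^{-1}+N^{-6/7}$ for solutions in $\cB^{2n+3}$. For the Neumann and Robin conditions we improve $m^{-1}+N^{-1/2}$ to $m^{-1-3/d}+N^{-1}\log^4N$. All constants are polynomial in the dimension $d$. Among dimension-independent exponents valid for every empirical minimizer with such constants, the sampling exponents $6/7$ and $1$ and the width exponent $1$ are best possible. The Dirichlet analysis compares the minimizer with a randomly dilated copy of itself.
\end{abstract}

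\maketitle

\section{Introduction}

Mesh-based solvers for partial differential equations become impractical in high dimension, and neural networks trained on random points are a widely studied alternative. Examples are the deep Ritz method \cite{EY}, physics-informed neural networks (PINNs) \cite{RPK}, and the deep mixed residual method (MIM) \cite{LZCC}. For the equation $\Delta^nu=f$, MIM treats $\phi_k\approx\Delta^ku$ and $\bs\psi_k\approx\nabla\Delta^ku$ as network outputs. It minimizes the squared residuals of
\begin{equation*}
\nabla\phi_k=\bs\psi_k\quad(k\le n-1),\qquad
\dv\bs\psi_k=\phi_{k+1}\quad(k\le n-2),\qquad \dv\bs\psi_{n-1}=f,
\end{equation*}
together with an $L^2$ boundary penalty. This is the first-order least squares system. Substituting $\bs\psi_k=\nabla\phi_k$ gives the second-order system.

Bai, Chen, Du and Sun \cite{BCDS} analyzed both systems for Barron solutions. Their bound on the squared error is $m^{-1}+N^{-1/2}$ for Neumann and Robin data, and the square root of this for Dirichlet data. The square root appears because the $L^2$ norm of a trace does not control the $H^1$ norm of its harmonic extension.

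This paper determines how much of that loss is real. The Dirichlet penalty lowers the sampling exponent from $1$ to exactly $6/7$. In contrast, it does not lower the width exponent if the solution lies in $\cB^{2n+3}$, which is the hypothesis of \cite{BCDS} for the second-order system.

\subsection{Related works}
The analysis in \cite{BCDS} builds on that of Li, Tai, Yang and Zhu \cite{LTYZ} for second-order equations and on the framework of \cite{ZMM}. The weakness of the $L^2$ Dirichlet penalty is discussed in \cite{MZ,ZMM}. More recently, Bai, Gai and Lu \cite{BGL} obtained the squared error $m^{-1/2-1/(3d)}+N^{-1/4}$ for MIM applied to the clamped biharmonic problem, a boundary condition that we do not treat.

Localized bounds for neural PDE solvers were proved in \cite{LCLYB} for Sobolev solutions. For Barron solutions, Xu, Li and Huang \cite{XLH} bound the PINN loss by $m\log N/N+m^{-1-2/(3d)}$. This is about $N^{-1/2}$ in high dimension and controls the error in $H^{1/2}$. Stronger norms can be reached by changing the method, through boundary-adapted networks \cite{TFZZ} or stronger boundary norms \cite{BDPS}.

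Several of our tools are known. Nearly $1/N$ rates for smooth losses without noise are due to Srebro, Sridharan and Tewari \cite{SST}, and our two-sided version follows the chaining argument of Rudelson and Vershynin \cite{RV}. We use Maurey's sampling argument \cite{Barron}, Taylor representations as in \cite{KB}, and the interpolation in parameter space by which Siegel and Xu \cite{SX} obtained the exponent $1+3/d$. The use of dilations is in the spirit of Rellich's identity. The width lower bound is an entropy comparison as in \cite{Makovoz}. The sampling lower bound uses the fact that $N$ dispersed points can be fitted with total weight about $\sqrt N$; compare \cite{BELM}.

\subsection{Our contributions}
\begin{itemize}
\item We improve all the estimates in the two main theorems of \cite{BCDS}, for the same losses and networks. For the second-order system we also weaken the hypothesis from $\cB^{2n+3}$ to $\cB^{2n+2}$.
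\item We prove a dilation inequality for the Dirichlet loss. It raises the exponent that links the squared error to the loss from $1/2$ to $6/7$.
\item We show that minimizers can be more accurate than this stability estimate predicts. An exchange of neurons gives the full width rate $m^{-1}$ with a fixed $L^2$ penalty.
\item We construct networks with zero empirical loss that attain the sampling exponents for each boundary condition, and we show that the width exponent cannot exceed $1$.
\end{itemize}

Section \ref{sec:main} states the results. Section \ref{sec:proof} proves the upper bounds, using coercivity estimates established in Section \ref{sec:coer}. Section \ref{sec:lower} proves the lower bounds. The approximation and sampling lemmas are proved in Appendix \ref{sec:app}.

\section{Main results}\label{sec:main}

\subsection{Model problem}
Let $\Omega=[0,1]^d$, with center $x_0$ and outer normal $\bs n$, and let $n\ge1$. We consider a solution $u^*$ of
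\begin{equation}\label{pde}
\Delta^nu=f\quad\text{in }\Omega .
\end{equation}
For $0\le k\le n-1$, the boundary datum $\bs g_\alpha$ prescribes $\Delta^ku$ if $\alpha=\rD$ (Dirichlet), $\partial_{\bs n}\Delta^ku$ if $\alpha=\rN$ (Neumann), and their sum if $\alpha=\rR$ (Robin). In the Neumann case $\int_\Omega u^*=0$.

We write $\|\cdot\|_A$ for the $L^2(A)$ norm, $\|\cdot\|=\|\cdot\|_\Omega$, and $|\cdot|$ for the Euclidean norm. The penalty weights $\lambda,\mu>0$ are fixed. Constants $C$ depend at most on $n,\lambda,\mu$, and
\[
a\lesssim b\quad\text{means}\quad a\le Cd^{\,c}\,b\quad\text{with an absolute exponent }c .
\]

\subsection{Two-layer neural networks and Barron space}
We write $u\in\cB^s(B)$ if there is a signed measure $\varpi$ such that, on $\Omega$,
\begin{equation}\label{barron}
u(x)=c_0+\int\cos(\omega\cdot x+\vartheta)\dd\varpi(\omega,\vartheta),\qquad
|c_0|+\int\max\{\pi,|\omega|_1\}^s\dd|\varpi|\le B .
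\end{equation}
The norm used in \cite{BCDS} is $\sum_{\bs k}(1+\pi^s|\bs k|_1^s)|\hat u(\bs k)|$, where $\hat u(\bs k)$ are the coefficients in the basis $\Phi_{\bs k}=\prod_i\cos(\pi k_ix_i)$. Each $\Phi_{\bs k}$ is an average of cosines with $|\omega|_1=\pi|\bs k|_1$. Hence a function whose cosine Barron norm is at most $B$ lies in $\cB^s(B)$. Definition \eqref{barron} also admits nonzero Neumann data.

Let $\sigma_p(z)=\max\{z,0\}^p$. We treat the two systems together.
\begin{itemize}
\item First-order system: $p=2$ and $\bs u=(\phi_0,\bs\psi_0,\dots,\phi_{n-1},\bs\psi_{n-1})\in\R^{n(d+1)}$.
\item Second-order system: $p=3$ and $\bs u=(\phi_0,\dots,\phi_{n-1})\in\R^n$. Here $\bs\psi_k$ stands for $\nabla\phi_k$.
\end{itemize}
The vector $\bs u^*$ has $\phi_k=\Delta^ku^*$ and $\bs\psi_k=\nabla\Delta^ku^*$. With $\Theta=\{(w,b):|w|\le1,\ |b|\le1\}$, the network class is
\begin{equation*}
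\cF_m=\Big\{\bs c+\sum_{i=1}^m\bs a_i\,\sigma_p(w_i\cdot x+b_i)\ \Big|\ (w_i,b_i)\in\Theta,\ |\bs c|\le2B,\ \sum_{i=1}^m|\bs a_i|\le4B\Big\}.
\end{equation*}
The classes of \cite{BCDS} correspond to taking for $B$ the cosine Barron norm of $u^*$.

Put $\phi_n=0$ and define
\[
\bs r_k=\nabla\phi_k-\bs\psi_k,\qquad q_k=\dv\bs\psi_k-\phi_{k+1},\qquad
\mathcal P\bs u=(\bs r_k,q_k)_{k=0}^{n-1},\qquad \bs f=(0,\dots,0,f).
\]
The trace operators are $S_\rD\bs u=(\phi_k)_k$, $S_\rN\bs u=(\bs n\cdot\bs\psi_k)_k$ and $S_\rR=S_\rD+S_\rN$. For comparison we also consider a Dirichlet penalty that includes the tangential gradient $\nabla_\Gamma$ on each face. It is given by $S_\rT\bs u=(\phi_k,\nabla_\Gamma\phi_k)_k$ and $\bs g_\rT=(\bs g_\rD,\nabla_\Gamma\bs g_\rD)$.

Let $\mu_\rN=\mu$, and $\mu_\alpha=0$ otherwise. The expected and empirical losses are
\begin{align*}
\cL_\alpha(\bs u)&=\|\mathcal P\bs u-\bs f\|^2+\lambda\|S_\alpha\bs u-\bs g_\alpha\|_{\partial\Omega}^2+\mu_\alpha\Big|\int_\Omega\phi_0\Big|^2,\\
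\widehat\cL_\alpha(\bs u)&=\frac1N\sum_{j=1}^N|(\mathcal P\bs u-\bs f)(X_j)|^2
+\frac{2d\lambda}{\widehat N}\sum_{j=1}^{\widehat N}|(S_\alpha\bs u-\bs g_\alpha)(\widehat X_j)|^2
+\mu_\alpha\Big|\frac1N\sum_{j=1}^N\phi_0(X_j)\Big|^2 .
\end{align*}
The points $X_j\in\Omega$ and $\widehat X_j\in\partial\Omega$ are independent and uniformly distributed.

\subsection{Main results}
The error is measured in the norm of \cite{BCDS},
\[
\|\bs u\|_Z^2=\sum_{k=0}^{n-1}\Big(\|\phi_k\|_{H^1(\Omega)}^2+\|\bs\psi_k\|_{H(\dv;\Omega)}^2\Big).
\]
Assume $N_*=\min\{N,\widehat N\}\ge3$, and set
\[
\rho=\frac{\log^4N_*}{N_*}.
\]
For the choice $\widehat N\asymp N/d^2$ of \cite{BCDS} we have $\rho\lesssim N^{-1}\log^4N$. Given $\delta\ge0$, a \emph{$\delta$-minimizer} is a measurable choice of $\hat{\bs u}\in\cF_m$ with $\widehat\cL_\alpha(\hat{\bs u})\le\min_{\cF_m}\widehat\cL_\alpha+B^2\delta$. All three theorems below hold for both systems.

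\begin{theorem}[Dirichlet boundary]\label{thm:D}
Let $0\le\beta\le1$ and $u^*\in\cB^{2n+2+\beta}(B)$. Every $\delta$-minimizer of $\widehat\cL_\rD$ satisfies
\[
\E\|\hat{\bs u}-\bs u^*\|_Z^2\lesssim B^2\Big(m^{-\gamma}+(\rho+\delta)^{6/7}\Big),\qquad
\gamma=\max\Big\{\frac6{7-\beta},\ \frac67\Big(1+\frac3d\Big)\Big\}.
\]
In particular $\gamma>6/7$ always, and $\gamma\ge1$ if $u^*\in\cB^{2n+3}(B)$.
\end{theorem}

\begin{theorem}[Neumann, Robin and tangential penalties]\label{thm:N}
Let $u^*\in\cB^{2n+2}(B)$ and $\alpha\in\{\rN,\rR,\rT\}$. Every $\delta$-minimizer of $\widehat\cL_\alpha$ satisfies
\[
\E\|\hat{\bs u}-\bs u^*\|_Z^2\lesssim B^2\big(m^{-1-3/d}+\rho+\delta\big).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:L}
\leavevmode
\begin{enumerate}
\item[(i)] There is an absolute constant $C_*$ with the following property. Let $N\ge128$, $M=N+\widehat N$, $d\ge C_*\log M$ and $m\ge n(d+1)M+3$. For every solution $u^*\in\cB^{2n+2}(B)$, with probability at least $1/2$ there is $\hat{\bs u}\in\cF_m$ with $\widehat\cL_\alpha(\hat{\bs u})=0$ and
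\[
\|\nabla(\hat\phi_0-u^*)\|^2\gtrsim
\begin{cases}B^2\widehat N^{-6/7},&\alpha=\rD,\\ B^2\widehat N^{-1},&\alpha=\rN,\rR,\rT.\end{cases}
\]
\item[(ii)] Let $s>0$ and $\log^2d\ge C_s\log(2m)$, with $C_s$ sufficiently large. There is a cosine polynomial $u^*$ with mean zero, whose cosine Barron norm of order $s$ equals $B$, such that $\|\phi_0-u^*\|^2\gtrsim B^2/m$ for every $\bs u\in\cF_m$. The implied constant may depend on $s$.
\end{enumerate}
\end{theorem}

The table compares the squared errors of exact minimizers, omitting logarithms and gains of order $1/d$ in the exponents.
\begin{center}
\begin{tabular}{lll}
\toprule
Setting & \cite{BCDS} & This paper\\
\midrule
Neumann or Robin, either system & $m^{-1}+N^{-1/2}$ & $m^{-1}+N^{-1}$\\
Dirichlet, first-order, $\cB^{2n+2}$ & $m^{-1/2}+N^{-1/4}$ & $m^{-6/7}+N^{-6/7}$\\
Dirichlet, second-order, $\cB^{2n+2}$ & not covered & $m^{-6/7}+N^{-6/7}$\\
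Dirichlet, either system, $\cB^{2n+3}$ & $m^{-1/2}+N^{-1/4}$ & $m^{-1}+N^{-6/7}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}\label{rem:sharp}
\rm Suppose that $\E\|\hat{\bs u}-\bs u^*\|_Z^2\lesssim B^2(m^{-a}+N_*^{-b})$ holds for all $d$ and all minimizers, with fixed $a,b>0$. In (i), take $\widehat N=N$, $d\asymp\log N$, $m$ large, and a minimizer of largest error. This gives $b\le6/7$ for $\alpha=\rD$ and $b\le1$ otherwise. In (ii) one may take $d=m^{o(1)}$, which gives $a\le1$. So both exponents in the first and last rows of the table are optimal, and so is the sampling exponent in the other two rows. We do not claim optimality for fixed $d$, or among all algorithms.
\end{remark}

\section{Proof of main results}\label{sec:proof}

By homogeneity we take $B=1$ from now on. Let $\cK(A)$ be the set of functions on $\Omega$ of the form
\begin{equation}\label{rep}
\bs v(x)=\bs c+\int_\Theta\sigma_p(w\cdot x+b)\dd\bs\nu(w,b),\qquad|\bs c|\le2A,\quad|\bs\nu|(\Theta)\le4A,
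\end{equation}
where $\bs\nu$ is a vector measure. Then $\cF_m$ consists of the elements of $\cK(1)$ represented with at most $m$ atoms, and $\cK(A)\pm\cK(A')\subset\cK(A+A')$.

\subsection{Coercivity and boundedness}
Let
\[
Q_\alpha(\bs v)=\|\mathcal P\bs v\|^2+\lambda\|S_\alpha\bs v\|_{\partial\Omega}^2,
\]
and let $\widehat Q_\alpha$ be its empirical version. The same letters denote the associated symmetric bilinear forms. Apart from the mean penalty, $\cL_\alpha(\bs u)$ equals $Q_\alpha(\bs u-\bs u^*)$ and $\widehat\cL_\alpha(\bs u)$ equals $\widehat Q_\alpha(\bs u-\bs u^*)$.

For $0<t\le1/(8d)$, define the dilation $D_t\bs v$ by its components
\begin{equation*}
(1-t)^{2k}\phi_k\big((1-t)x+tx_0\big),\qquad(1-t)^{2k+1}\bs\psi_k\big((1-t)x+tx_0\big).
\end{equation*}
This preserves the relation $\bs\psi_k=\nabla\phi_k$.

The forms $Q_\alpha(\bs v)$, $\widehat Q_\alpha(\bs v)$ and $\|\bs v\|_Z^2$ are all $\lesssim\|\bs v\|_{C^{p-1}(\Omega)}^2$. Since $\sigma_p^{(p-1)}$ is Lipschitz, a neuron $\bs h=\bs a\sigma_p(w\cdot x+b)$ with $(w,b)\in\Theta$ satisfies
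\begin{equation}\label{bounded}
\|\bs h\|_{C^{p-1}}+t^{-1}\|\bs h-D_t\bs h\|_{C^{p-1}}\lesssim|\bs a| .
\end{equation}
For the same reason, the map $(w,b)\mapsto\bs h\in C^{p-1}$ has Lipschitz constant $\lesssim|\bs a|$.

The next two lemmas are proved in Section \ref{sec:coer}.

\begin{lemma}\label{lem:coer}
For $\alpha\in\{\rN,\rR,\rT\}$ and $\bs v\in C^{p-1}(\Omega)$, we have
$\|\bs v\|_Z^2\lesssim Q_\alpha(\bs v)+\mu_\alpha|\int_\Omega\phi_0|^2$.
\end{lemma}

\begin{lemma}[Dilation inequality]\label{lem:dil}
For $\bs v\in\cK(2)$ and $0<t\le1/(8d)$,
\begin{equation}\label{dil}
\|\bs v\|_Z^2\lesssim\frac{\big(Q_\rD(\bs v)-Q_\rD(D_t\bs v)\big)_+}{t}+Q_\rD(\bs v)+t^6 .
\end{equation}
\end{lemma}

Dropping $Q_\rD(D_t\bs v)$, using $Q_\rD(\bs v)\lesssim1$ and optimizing in $t$, we get
\begin{equation}\label{holder}
\|\bs v\|_Z^2\lesssim Q_\rD(\bs v)^{6/7},\qquad\bs v\in\cK(2).
\end{equation}
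The full form \eqref{dil} says more: if the error is much larger than the loss, then a dilation lowers the loss.

\subsection{Approximation error}
We recall Maurey's sampling. Let $\bs v=\int G_\theta\dd\bs\nu(\theta)$ with scalar functions $G_\theta$. Write $\mathrm d\bs\nu=\bs a\dd|\bs\nu|$ with $|\bs a|=1$, and put $A=|\bs\nu|(\Theta)$. Draw $\theta_1,\dots,\theta_\ell$ independently from $|\bs\nu|/A$. The \emph{$\ell$-term sample} $\tilde{\bs v}=\frac A\ell\sum_i\bs a(\theta_i)G_{\theta_i}$ has mean $\bs v$ and total weight $A$. For every nonnegative quadratic form $\mathfrak q$, its variance satisfies
\begin{equation}\label{maurey}
\E\,\mathfrak q(\tilde{\bs v}-\bs v)\le\frac{A^2}{\ell}\sup_{|\bs a|=1,\ \theta}\mathfrak q(\bs aG_\theta).
\end{equation}
When we sample a function of the form \eqref{rep}, the constant $\bs c$ is kept unchanged. The following two lemmas are proved in Appendix \ref{sec:app}.

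\begin{lemma}\label{lem:rep}
Let $u^*\in\cB^{2n+2+\beta}(1)$ with $0\le\beta\le1$. Then $\bs u^*$ has a representation \eqref{rep} with $|\bs c|\le1$, $|\bs\nu|(\Theta)\le1$, and $\bs\nu$ supported in $\{|w|_1=1\}$. In particular $\bs u^*\in\cK(1/2)$. Moreover $\bs u^*-D_t\bs u^*\in\cK(C_0t^\beta)$, where $C_0$ depends only on $n$.
\end{lemma}

\begin{lemma}\label{lem:app}
If $u^*\in\cB^{2n+2}(1)$, then $\min_{\cF_m}\cL_\alpha\lesssim m^{-1-3/d}$ for each $\alpha$.
\end{lemma}

\subsection{Generalization error}
We need to control the sampling error for networks and also for their difference quotients under dilation. Define
\begin{gather*}
\mathcal V_t=\big\{\bs v+t^{-1}(\bs v'-D_t\bs v')\ \big|\ \bs v,\bs v'\in\cK(2)\big\},\\
\Xi_{t,\kappa}=\sup_{\bs v\in\mathcal V_t}\Big(|Q_\alpha(\bs v)-\widehat Q_\alpha(\bs v)|-\kappa Q_\alpha(\bs v)\Big)_+,\qquad
Y=\sup_{\bs u\in\cK(1)}\Big|\frac1N\sum_{j=1}^N\phi_0(X_j)-\int_\Omega\phi_0\Big| .
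\end{gather*}
The next lemma is also proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:gen}
If $1/(8dN_*)\le t\le1/(8d)$ and $0<\kappa\le1$, then $\E\,\Xi_{t,\kappa}\lesssim\rho/\kappa$. Also $\E Y^2\lesssim1/N$.
\end{lemma}

\subsection{Error decomposition}
We first split the loss into approximation, generalization and optimization errors.

\begin{lemma}\label{lem:loss}
Let $u^*\in\cB^{2n+2}(1)$. For each $\alpha$, a $\delta$-minimizer satisfies
$\E\cL_\alpha(\hat{\bs u})\lesssim m^{-1-3/d}+\rho+\delta$.
\end{lemma}

\begin{proof}
Let $\bs u_m$ minimize $\cL_\alpha$ over $\cF_m$, and put $\Xi=\Xi_{1/(8d),1/2}$. Since $\hat{\bs u}-\bs u^*\in\cK(2)$,
\[
\cL_\alpha(\hat{\bs u})\le2\widehat\cL_\alpha(\hat{\bs u})+2\Xi+2\mu Y^2\le2\widehat\cL_\alpha(\bs u_m)+2\delta+2\Xi+2\mu Y^2 .
\]
The network $\bs u_m$ is deterministic, so $\E\widehat\cL_\alpha(\bs u_m)\le2\cL_\alpha(\bs u_m)+2\mu\E Y^2$. Now apply Lemmas \ref{lem:app} and \ref{lem:gen}.
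\end{proof}

For the Dirichlet problem we use minimality a second time, against a competitor built from $\hat{\bs u}$. The competitor must respect both the width and the weight constraint.

\begin{lemma}[Exchange of neurons]\label{lem:exch}
Let $u^*\in\cB^{2n+2+\beta}(1)$, let $\hat{\bs u}$ be a $\delta$-minimizer of $\widehat\cL_\rD$, and put $\bs e=\hat{\bs u}-\bs u^*$. For every realization of the sample points and every $0<t\le1/(8d)$,
\[
\widehat Q_\rD(\bs e)\le\widehat Q_\rD\Big(\frac{\bs e+D_t\bs e}2\Big)+\delta+Cd^c\Big(\frac{t^\beta}m+\frac1{m^2}\Big).
\]
\end{lemma}

\begin{proof}
Fix the sample points. Means and variances in this proof refer to auxiliary randomness, and variances are measured by $\widehat Q_\rD$. Put
\[
\eta=(8+2C_0)\sqrt d\,t^\beta\ge t,\qquad\ell=\lceil\eta m\rceil .
\]
If $4\ell>m$, then $\eta+1/m>1/4$. Comparison with an $m$-term sample of $\bs u^*$ gives $\widehat Q_\rD(\bs e)\le\delta+Cd^c/m$, which suffices. So assume $4\ell\le m$; in particular $\eta\le1/4$.

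Write $\hat{\bs u}=\bs c+\sum_{i=1}^m\bs h_i$, with the neurons ordered so that $|\bs a_1|\ge\dots\ge|\bs a_m|$. The function $D_t\bs h_i$ is a single neuron with inner parameters $((1-t)w_i,\ b_i+tw_i\cdot x_0)$. Dividing them by $1+t\sqrt d$ puts them in $\Theta$. The outer weight is then at most $(1+t\sqrt d)^3|\bs a_i|\le(1+4t\sqrt d)|\bs a_i|$.

Form a random network $\bs U$ with constant term $(\bs c+D_t\bs c)/2$ by the following independent choices.
\begin{itemize}
\item For $i\le\ell$, include both $\bs h_i/2$ and $D_t\bs h_i/2$. This uses $2\ell$ neurons and has no variance.
\item For $\ell<i\le m-3\ell$, include either $\bs h_i$ or $D_t\bs h_i$, each with probability $1/2$. This uses $m-4\ell$ neurons. Since $|\bs a_i|\le4/i$, the variance is $\lesssim t^2\sum_{i>\ell}|\bs a_i|^2\lesssim t^2/\ell$ by \eqref{bounded}.
\item Include an $\ell$-term sample of $\frac12\sum_{i>m-3\ell}(\bs h_i+D_t\bs h_i)$. Since $\sum_{i>m-3\ell}|\bs a_i|\le12\ell/m$, the variance is $\lesssim\ell/m^2$ by \eqref{maurey}.
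\end{itemize}
Thus $\bs U$ has at most $m-\ell$ neurons, mean $(\hat{\bs u}+D_t\hat{\bs u})/2$, and coefficients within the bounds of $\cK(1+4t\sqrt d)$.

By Lemma \ref{lem:rep},
\[
\eta\bs u^*+\tfrac{1-\eta}2(\bs u^*-D_t\bs u^*)\in\cK(\eta/2+C_0t^\beta)\subset\cK(\eta).
\]
Let $\bs V$ be an independent $\ell$-term sample of this function. Its variance is $\lesssim\eta^2/\ell$. The network $\tilde{\bs u}=(1-\eta)\bs U+\bs V$ has at most $m$ neurons. It lies in $\cF_m$, because
\[
(1-\eta)(1+4t\sqrt d)+\eta/2+C_0t^\beta\le1 .
\]
The mean of $\tilde{\bs u}-\bs u^*$ is $(1-\eta)(\bs e+D_t\bs e)/2$, and its variance is $\lesssim\eta^2/\ell+\ell/m^2\lesssim\eta/m+m^{-2}$. Averaging the inequality $\widehat Q_\rD(\bs e)\le\widehat Q_\rD(\tilde{\bs u}-\bs u^*)+\delta$ proves the lemma.
\end{proof}

\subsection{Proof of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:N}]
Lemma \ref{lem:coer} gives $\|\hat{\bs u}-\bs u^*\|_Z^2\lesssim\cL_\alpha(\hat{\bs u})$. Apply Lemma \ref{lem:loss}.
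\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:D}]
Write $Q=Q_\rD$ and $\bs e=\hat{\bs u}-\bs u^*\in\cK(3/2)$. Since $\|\bs e\|_Z\lesssim1$, we may assume $\rho+\delta\le1$. The bound with width exponent $\frac67(1+\frac3d)$ follows from \eqref{holder}, Lemma \ref{lem:loss} and Jensen's inequality.

For the other exponent, take
\[
t=\frac1{8d}\max\big\{m^{-1/(7-\beta)},\ (\rho+\delta)^{1/7}\big\},
\]
which lies in the range of Lemma \ref{lem:gen}. Put $\bs v=\bs e-D_t\bs e$, $\bs y=\bs e-\bs v/4$ and $\bs z=\bs v/t$. Expanding the squares gives
\begin{equation}\label{expand}
\begin{aligned}
t\,\widehat Q(\bs y,\bs z)&=\widehat Q(\bs e)-\widehat Q\big(\tfrac12(\bs e+D_t\bs e)\big),\\
t\,Q(\bs y,\bs z)&=\tfrac12\big(Q(\bs e)-Q(D_t\bs e)\big)+\tfrac14Q(\bs v).
\end{aligned}
\end{equation}
Both functions $\bs y\pm\bs z=\bs e+(\pm1-t/4)\bs z$ belong to $\mathcal V_t$. Let $\Xi=\Xi_{t,t/4}$. By polarization and the inequality $Q(\bs y)\le2Q(\bs e)+Q(\bs v)/8$,
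\[
t\,|Q(\bs y,\bs z)-\widehat Q(\bs y,\bs z)|
\le\frac{t^2}8\big(Q(\bs y)+Q(\bs z)\big)+\frac t2\Xi
\le\frac{t^2}4Q(\bs e)+\frac14Q(\bs v)+\frac t2\Xi .
\]
The term $Q(\bs v)/4$ cancels against the one in \eqref{expand}. Lemma \ref{lem:exch} therefore yields
\[
\big(Q(\bs e)-Q(D_t\bs e)\big)_+\lesssim\delta+\frac{t^\beta}m+\frac1{m^2}+t^2Q(\bs e)+t\,\Xi .
\]
By Lemma \ref{lem:gen}, $\E[t\,\Xi]\lesssim\rho$. We insert this in \eqref{dil} and use Lemma \ref{lem:loss} to obtain
\[
\E\|\bs e\|_Z^2\lesssim\frac{\rho+\delta+m^{-2}}t+\frac{t^{\beta-1}}m+t^6\lesssim m^{-6/(7-\beta)}+(\rho+\delta)^{6/7}.\qedhere
\]
\end{proof}

\section{Coercivity for the $2n$-order elliptic equation}\label{sec:coer}

In this section we translate coordinates so that $\Omega=[-\frac12,\frac12]^d$. We put $\Omega_t=(1-t)\Omega$ and $\Lambda_t=\Omega\setminus\Omega_t$. The symbols $\phi_k,\bs\psi_k,\bs r_k,q_k$ refer to the function $\bs v$.

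\subsection{Some useful inequalities}
The divergence theorem gives $\|h\|_{\partial\Omega}^2=2d\|h\|^2+4\int_\Omega h\,x\cdot\nabla h$. Together with Poincar\'e's inequality on the cube, this shows that for $h\in H^1(\Omega)$ with mean $\bar h$,
\begin{equation}\label{basic}
\|h\|_{\partial\Omega}\lesssim\|h\|_{H^1},\qquad\|h\|^2\le\|h\|_{\partial\Omega}^2+\|\nabla h\|^2,\qquad\|h-\bar h\|\le\|\nabla h\| .
\end{equation}
Green's formula reads
\begin{equation}\label{green}
\int_\Omega\nabla\phi_k\cdot\nabla h=\int_\Omega\bs r_k\cdot\nabla h-\int_\Omega(q_k+\phi_{k+1})h+\int_{\partial\Omega}(\bs n\cdot\bs\psi_k)h .
\end{equation}
As $s$ decreases, each face of $\Omega_s$ moves outward with speed $1/2$ and its cross-section grows. Hence, for integrable $F$, for $h\in C^1(\Omega_{t_1})$ and for $0\le t_1<t_2<1$,
\begin{equation}\label{faces}
\int_0^t\!\!\int_{\partial\Omega_s}F\dd s=2\int_{\Lambda_t}F,\qquad
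\|h\|_{\partial\Omega_{t_1}}^2-\|h\|_{\partial\Omega_{t_2}}^2\ge\int_{t_1}^{t_2}\!\!\int_{\partial\Omega_s}h\,\partial_{\bs n}h\dd s .
\end{equation}

\begin{lemma}\label{lem:weak}
Let $\bs v\in C^{p-1}(\Omega)$. Write $\phi_k=H_k+z_k$ with $H_k$ harmonic and $z_k\in H_0^1(\Omega)$. For $0<t\le1$,
\[
\|\phi_k\|^2+\|\dv\bs\psi_k\|^2+\|\nabla z_k\|^2\le CQ_\rD(\bs v),\qquad\|\phi_k\|_{\Lambda_t}^2\le Ct\,Q_\rD(\bs v).
\]
\end{lemma}

\begin{proof}
For $s>0$ we have $\int_{\partial\Omega_s}H_k\partial_{\bs n}H_k=\|\nabla H_k\|_{\Omega_s}^2\ge0$. By \eqref{faces} and the continuity of $H^1$ traces under dilation, $\|H_k\|_{\partial\Omega_s}\le\|\phi_k\|_{\partial\Omega}$. Thus $\|H_k\|_{\Lambda_t}^2\le\frac t2\|\phi_k\|_{\partial\Omega}^2$.

Taking $h=z_k$ in \eqref{green} gives $\|z_k\|\le\|\nabla z_k\|\le\|\bs r_k\|+\|q_k\|+\|\phi_{k+1}\|$. Therefore $\|\phi_k\|\le\|\phi_{k+1}\|+CQ_\rD(\bs v)^{1/2}$. Downward induction from $\phi_n=0$ proves the first bound. The second follows since $\|z_k\|_{\Lambda_t}\le t\|\nabla z_k\|$, by integration in the direction normal to each face.
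\end{proof}

\subsection{Proof of Lemma \ref{lem:coer}}
Since $\bs\psi_k=\nabla\phi_k-\bs r_k$ and $\dv\bs\psi_k=q_k+\phi_{k+1}$, it suffices to bound $\|\phi_k\|_{H^1}$.

\smallskip\noindent\textbf{Case i. Neumann boundary.}
Taking $h=1$ in \eqref{green} gives $|\bar\phi_{k+1}|\lesssim Q_\rN(\bs v)^{1/2}$, and $\bar\phi_0$ is controlled by the mean penalty. Taking $h=\phi_k-\bar\phi_k$ and using \eqref{basic} gives $\|\nabla\phi_k\|\le\|\nabla\phi_{k+1}\|+Cd^cQ_\rN(\bs v)^{1/2}$. Induction from $\phi_n=0$ finishes this case.

\smallskip\noindent\textbf{Case ii. Robin boundary.}
Let $E_k^2=\|\nabla\phi_k\|^2+\|\phi_k\|_{\partial\Omega}^2$, so that $\|\phi_k\|\le E_k$. Taking $h=\phi_k$ in \eqref{green} gives $E_k\le E_{k+1}+CQ_\rR(\bs v)^{1/2}$, and we conclude in the same way.

\smallskip\noindent\textbf{Case iii. Tangential penalty.}
Put $y=x/(2|x|_\infty)\in\partial\Omega$ and $F(x)=2|x|_\infty\phi_k(y)$. The function $F$ is Lipschitz and has the same trace as $\phi_k$. Almost everywhere, $|\nabla F(x)|\le2|\phi_k(y)|+(1+\sqrt d)|\nabla_\Gamma\phi_k(y)|$. By Dirichlet's principle, $\|\nabla H_k\|^2\le\|\nabla F\|^2\lesssim Q_\rT(\bs v)$. Lemma \ref{lem:weak} bounds the remaining terms. \qed

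\subsection{Dilation method}

\begin{lemma}\label{lem:mono}
For $\bs v\in C^{p-1}(\Omega)$ and $0<t\le1/(8d)$,
\[
\frac{\lambda t}2\sum_k\|\bs\psi_k\|_{\Omega_t}^2\le Q_\rD(\bs v)-Q_\rD(D_t\bs v)+Cdt\,Q_\rD(\bs v).
\]
\end{lemma}

\begin{proof}
Let $\tau=1-t$. The residuals of $D_t\bs v$ are $\tau^{2k+1}\bs r_k(\tau x)$ and $\tau^{2k+2}q_k(\tau x)$. A change of variables gives
$\tau^dQ_\rD(D_t\bs v)\le\|\mathcal P\bs v\|_{\Omega_t}^2+\lambda\sum_k\|\phi_k\|_{\partial\Omega_t}^2$. Hence
\begin{equation}\label{drop}
Q_\rD(\bs v)-\tau^dQ_\rD(D_t\bs v)\ge\sum_k\Big(\|\bs r_k\|_{\Lambda_t}^2+\lambda\big(\|\phi_k\|_{\partial\Omega}^2-\|\phi_k\|_{\partial\Omega_t}^2\big)\Big).
\end{equation}
For $0\le s\le t$, the relation $\nabla\phi_k=\bs\psi_k+\bs r_k$ gives
\[
\int_{\partial\Omega_s}\phi_k\partial_{\bs n}\phi_k=\int_{\Omega_s}\big(|\bs\psi_k|^2+\bs r_k\cdot\bs\psi_k+\phi_k\dv\bs\psi_k\big)+\int_{\partial\Omega_s}\phi_k\,\bs r_k\cdot\bs n .
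\]
By Lemma \ref{lem:weak}, the volume integral is at least $\frac12\|\bs\psi_k\|_{\Omega_t}^2-CQ_\rD(\bs v)$. Integrating in $s$ and using \eqref{faces}, we find
\[
\|\phi_k\|_{\partial\Omega}^2-\|\phi_k\|_{\partial\Omega_t}^2\ge\frac t2\|\bs\psi_k\|_{\Omega_t}^2-Ct\,Q_\rD(\bs v)-2\|\phi_k\|_{\Lambda_t}\|\bs r_k\|_{\Lambda_t}.
\]
The last term is absorbed by the residual on the layer in \eqref{drop}. Indeed, by Lemma \ref{lem:weak},
\[
\|\bs r_k\|_{\Lambda_t}^2-2\lambda\|\phi_k\|_{\Lambda_t}\|\bs r_k\|_{\Lambda_t}\ge-\lambda^2\|\phi_k\|_{\Lambda_t}^2\ge-Ct\,Q_\rD(\bs v).
\]
Thus $\tau^dQ_\rD(D_t\bs v)+\frac{\lambda t}2\sum_k\|\bs\psi_k\|_{\Omega_t}^2\le(1+Ct)Q_\rD(\bs v)$. Divide by $\tau^d$ and use $1\le\tau^{-d}\le1+2dt$.
\end{proof}

\subsection{Estimate of boundary layer}
A neuron $\sigma_2(x_1-\frac12+\frac t2)$ vanishes on $\Omega_t$ and has squared norm of order $t^5$. The next lemma gains one more power of $t$ by using the equations.

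\begin{lemma}\label{lem:layer}
Let $\bs v\in\cK(2)$ and $0<t\le1/(8d)$. For each $k$,
\[
\|\bs\psi_k\|\lesssim\mathcal X:=\|\bs\psi_k\|_{\Omega_t}+\|\bs r_k\|+\|\dv\bs\psi_k\|+t^3 .
\]
\end{lemma}

\begin{proof}
We omit the index $k$ and write $\bs\psi=(\psi^1,\dots,\psi^d)$. In both systems, each component $h=\psi^l$ has the form $c+\int\sigma_2(w\cdot x+b)\dd\nu$, with $|w|\le1$ and $\nu$ of total variation at most $24$. Fix $i$ and put
\[
W=\{x\in\Omega:|x_i|>\tfrac12-t\},\qquad U=\{x\in W:|x_i|\le\tfrac12-\tfrac t2\}.
\]
The $d$ sets $W$ cover $\Lambda_t$, so it suffices to show $\|\bs\psi\|_W\lesssim\mathcal X$. We use the radial second difference
\[
\mathcal RF(x)=F(x)-2F((1-t)x)+F((1-2t)x).
\]
The two dilations have Jacobian at least $3/4$ and map $W$ into $W'=\{x\in\Omega_t:|x_i|>\frac12-2t\}$. Hence
\begin{equation}\label{extrap}
\|F\|_A\le C\|F\|_{W'}+\|\mathcal RF\|_A\qquad\text{for }A\subset W .
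\end{equation}

\emph{Step 1: the inner half of $W$.} The second derivatives of $h$ are bounded, so $|\mathcal Rh|\lesssim t^2$. The set $U\setminus\Omega_t$ has measure at most $dt^2$. Applying \eqref{extrap} to this set gives
\begin{equation}\label{step1}
\|h\|_U\lesssim\|h\|_{\Omega_t}+t^3 .
\end{equation}

\emph{Step 2: tangential derivatives.} We claim that
\begin{equation}\label{step2}
t\|\partial_jh\|_W\lesssim\|h\|_{\Omega_t}+t^3\qquad(j\ne i).
\end{equation}
For a single neuron,
\[
\big|\mathcal R[2w_j\sigma_1(w\cdot x+b)]\big|\le t\sqrt d\,|w_j|\,\mathbf 1\{|w\cdot x+b|\le t\sqrt d\}.
\]
If $w_j\ne0$, this indicator is supported in a set of length at most $2t\sqrt d/|w_j|$ on each line in the direction $x_j$. The cross-section of $W$ has measure $2t$. So the squared $L^2(W)$ norm of the left side is $\lesssim t^4$. Minkowski's inequality gives $\|\mathcal R\partial_jh\|_W\lesssim t^2$.

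It remains to estimate $\|\partial_jh\|_{W'}$. The set $W'$ is a union of segments of length $1-t$ in the direction $x_j$, with cross-section of measure at most $3t$. Let $g$ be the restriction of $h$ to one segment. Then $g''$ has total variation at most $48$. Divide the segment into intervals $I$ with lengths in $[t,2t]$, and let $V_I$ be the variation of $g''$ in the interior of $I$. On $I$, the function $g$ is a quadratic polynomial plus a remainder $\tilde g$ with $|\tilde g|+t|\tilde g'|\le Ct^2V_I$. The inverse inequality for quadratics gives
\[
t^2\|g'\|_I^2\le C\big(\|g\|_I^2+t^5V_I^2\big).
\]
Sum over $I$, using $\sum_IV_I^2\le48^2$, and integrate over the cross-section. We get $t^2\|\partial_jh\|_{W'}^2\le C(\|h\|_{\Omega_t}^2+t^6)$. Now \eqref{extrap} proves \eqref{step2}.

\emph{Step 3: the normal component.} Integration in $x_i$ gives
\begin{equation}\label{poin}
\|F\|_W\le C\big(\|F\|_U+t\|\partial_iF\|_W\big).
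\end{equation}
Since $\partial_i\psi^i=\dv\bs\psi-\sum_{j\ne i}\partial_j\psi^j$, estimates \eqref{step1}--\eqref{poin} yield $\|\psi^i\|_W\lesssim\mathcal X$. Hence also $\|\partial_i\phi\|_W\lesssim\mathcal X$.

\emph{Step 4: tangential components.} Let $j\ne i$, let $e_j$ be the $j$th unit vector, and put $\epsilon=-\operatorname{sign}x_j$. Define
\[
F(x)=\frac{\epsilon}{t}\big(\phi(x+\epsilon te_j)-\phi(x)\big)=\int_0^1\partial_j\phi(x+\epsilon ste_j)\dd s .
\]
These shifts map $W$ into itself. They are piecewise translations and at most two-to-one. By \eqref{step2} and Step 3,
\[
\|F-\psi^j\|_W\le C\big(\|\bs r\|+t\|\partial_j\psi^j\|_W\big)\lesssim\mathcal X,\qquad
t\|\partial_iF\|_W\le C\|\partial_i\phi\|_W\lesssim\mathcal X .
\]
The first bound and \eqref{step1} give $\|F\|_U\lesssim\mathcal X$. Then \eqref{poin} gives $\|F\|_W\lesssim\mathcal X$, and so $\|\psi^j\|_W\lesssim\mathcal X$.
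\end{proof}

\subsection{Proof of Lemma \ref{lem:dil}}
Lemmas \ref{lem:weak} and \ref{lem:layer} give
\[
\|\bs v\|_Z^2\lesssim\sum_k\|\bs\psi_k\|_{\Omega_t}^2+Q_\rD(\bs v)+t^6 .
\]
Bounding the sum by Lemma \ref{lem:mono} proves \eqref{dil}. \qed

\section{Lower bounds}\label{sec:lower}

For part (i) of Theorem \ref{thm:L}, we add to the solution a harmonic function with a small trace. We then cancel its effect at the sample points by a correction with negligible energy.

\subsection{Interpolation at separated points}

\begin{lemma}\label{lem:interp}
Let $M\ge2$ and $d\ge C_*\log M$, with $C_*$ large. Let $y_1,\dots,y_M\in\Omega$ satisfy $|y_i-y_j|^2\ge d/12$ for $i\ne j$. Given $a_j\in\R$ and $\bs b_j\in\R^d$, put $A^2=\sum_j(a_j^2+|\bs b_j|^2)$. There is $\zeta\in\cB^4(Cd^5A)$ with
\[
\zeta(y_j)=a_j,\qquad\nabla\zeta(y_j)=\bs b_j,\qquad\Delta\zeta(y_j)=0,\qquad\|\nabla\zeta\|\le\frac A{100M}.
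\]
\end{lemma}

\begin{proof}
Let $\omega$ be a standard Gaussian vector in $\R^d$. The $d+2$ polynomials
\[
P_0=1,\qquad P_l=\mathrm i\omega_l\quad(1\le l\le d),\qquad P_{d+1}=(|\omega|^2-d)/\sqrt{2d}
\]
are orthonormal. So the Gram matrix of the functions $\chi_{jl}=P_le^{\mathrm i\omega\cdot y_j}$ has identity diagonal blocks. Its other entries are combinations of derivatives of order at most four of $e^{-|y|^2/2}$ at $y=y_i-y_j$, and have modulus $\lesssim e^{-d/24}$. For large $C_*$, the Gram matrix is within $1/2$ of the identity in operator norm.

Hence there is $F=\sum\xi_{jl}\overline{\chi_{jl}}$ with $|\xi|\le2\sqrt d\,A$ and
\[
\big(\E[F\chi_{jl}]\big)_{l=0}^{d+1}=\big(a_j,\ \bs b_j,\ -\sqrt{d/2}\,a_j\big)\qquad\text{for all }j .
\]
The function $\zeta(x)=\operatorname{Re}\E[Fe^{\mathrm i\omega\cdot x}]$ satisfies the interpolation conditions. By Cauchy--Schwarz, $\E[|F|\max\{\pi,|\omega|_1\}^4]\le Cd^5A$.

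Finally, $|\nabla\zeta(x)|\lesssim A\sum_je^{-|x-y_j|^2/2}$ on $\Omega$. Also $\int_\Omega e^{-|x-y_j|^2}\dd x\le\vartheta^d$, where $\vartheta=\int_{-1/2}^{1/2}e^{-z^2}\dd z<1$. Thus $\|\nabla\zeta\|\lesssim AM\vartheta^{d/2}$, which gives the last bound when $C_*$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:L}(i)}
For a scalar function $H$, let $[H]$ be the vector with $\phi_0=H$, $\bs\psi_0=\nabla H$ and all other components zero. The only nonzero entry of $\mathcal P[H]$ is $\Delta H$.

\emph{Step 1: separation.} Any two sample points have, given the faces on which they lie, at least $d-2$ coordinates in which both are independent and uniform. Each such coordinate contributes $1/6$ on average to the squared distance. By Hoeffding's inequality and a union bound, the $M$ points satisfy the hypothesis of Lemma \ref{lem:interp} with probability at least $7/8$, if $C_*$ is large.

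\emph{Step 2: a harmonic perturbation.} For $\alpha=\rD$, let $h=\widehat N^{-1/7}$ and
\[
H(x)=h^3\operatorname{Re}\frac1{1+(x_1+\mathrm ix_2)/h},\qquad x\in[0,1]^d .
\]
This function is harmonic. We have $|\nabla H|\ge h^2/5$ when $x_1,x_2\le h$, so $\|\nabla H\|\ge h^3/5$. Moreover $H^2\le h^6/(1+(x_1^2+x_2^2)/h^2)$. On each face at least one of $x_1,x_2$ is free, so the mean of $H^2$ over $\partial\Omega$ is at most $\pi h^7/2$. By Markov's inequality, $\sum_jH(\widehat X_j)^2\le16$ with probability at least $7/8$.

We next show that $[H]\in\cK(C)$, uniformly in $h$. Extend $e^{-y}$ from $y\ge0$ to a Schwartz function $\int_\R E(\xi)e^{-\mathrm i\xi y}\dd\xi$. For $y_1\ge0$,
\[
\frac1{1+y_1+\mathrm iy_2}=\int_0^\infty e^{-s}e^{-sy_1}e^{-\mathrm isy_2}\dd s=\int_\R\frac{E(\xi)\dd\xi}{1+\mathrm i(\xi y_1+y_2)} .
\]
Thus $H=\int G_\xi(w_\xi\cdot x)\dd\xi$, where
\[
L=1+|\xi|,\qquad w_\xi=(\xi,1,0,\dots,0)/L,\qquad G_\xi(z)=h^3\operatorname{Re}\frac{E(\xi)}{1+\mathrm iLz/h}.
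\]
The derivatives of $G_\xi$ of order at most three, and the integral $\int_\R|G_\xi^{(4)}|$, are bounded by $CL^3|E(\xi)|$. This bound is integrable in $\xi$. So \eqref{ridge} in the appendix gives $[H]\in\cK(C)$ for both systems.

For $\alpha\ne\rD$, take $H=\widehat N^{-1/2}x_1$ instead. Then $[H]\in\cK(C)$ and $\|\nabla H\|=\widehat N^{-1/2}$.

\emph{Step 3: cancellation at the samples.} Apply Lemma \ref{lem:interp} with zero data at the interior points. At the boundary points prescribe $(H,0)$ if $\alpha=\rD$, and $(H,\nabla H)$ otherwise. On the events above, $A\le4$, so $\|\nabla\zeta\|\le\|\nabla H\|/2$. By construction $\widehat Q_\alpha([H-\zeta])=0$.

Lemma \ref{lem:rep} with $n=1$ gives $[\zeta]\in\cK(Cd^5)$. We can therefore choose $\varepsilon=1/(Cd^5)$ such that $\varepsilon[H-\zeta]\in\cK(1/4)$ and $\varepsilon|H-\zeta|\le1/4$ on $\Omega$. Put $\bs u'=\bs u^*+\varepsilon[H-\zeta]\in\cK(3/4)$.

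If $\alpha=\rN$, Chebyshev's inequality gives $|N^{-1}\sum_ju^*(X_j)|\le1/4$ with probability at least $1-16/N\ge7/8$. In this case we subtract from the first component of $\bs u'$ its empirical mean, which has modulus at most $1/2$. In all cases, with probability at least $1/2$, we obtain $\bs u'\in\cK(1)$ with $\widehat\cL_\alpha(\bs u')=0$.

\emph{Step 4: finite width.} Consider the following linear functionals of $\bs u$: the entries of $\mathcal P\bs u(X_j)$ and $S_\alpha\bs u(\widehat X_j)$, the empirical mean of $\phi_0$, and $\int_\Omega\nabla\phi_0\cdot\nabla H$. There are at most $n(d+1)M+2$ of them. Up to its constant term, $\bs u'$ is an average of neurons with $|\bs a|\le4$ and $(w,b)\in\Theta$. The functionals are continuous on this compact family. By Carath\'eodory's theorem, some $\hat{\bs u}\in\cF_m$ gives them the same values as $\bs u'$. Then $\widehat\cL_\alpha(\hat{\bs u})=0$ and
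\[
\|\nabla(\hat\phi_0-u^*)\|\ge\frac{\varepsilon}{\|\nabla H\|}\int_\Omega\nabla(H-\zeta)\cdot\nabla H\ge\frac\varepsilon2\|\nabla H\| .
\]
Since $h^6=\widehat N^{-6/7}$, this proves (i). \qed

\subsection{Proof of Theorem \ref{thm:L}(ii)}
Let $l=\lfloor\log_2d\rfloor$ and $J=md^3$. For large $C_s$ we have $\binom dl\ge(d/l)^l\ge J$. Choose distinct $\bs k_1,\dots,\bs k_J\in\{0,1\}^d$, each with $l$ ones. The functions $\Phi_{\bs k_j}$ are orthogonal, have mean zero, and have squared norm $2^{-l}\ge1/d$. For $\epsilon\in\{\pm1\}^J$, the function
\[
u_\epsilon=\frac1{J(1+(\pi l)^s)}\sum_{j=1}^J\epsilon_j\Phi_{\bs k_j}
\]
has cosine Barron norm $1$. By the Gilbert--Varshamov bound, there are at least $e^{J/8}$ sign vectors that pairwise differ in at least $J/4$ places. The corresponding functions are separated in $L^2$ by $\eta=(1+(\pi l)^s)^{-1}(Jd)^{-1/2}$.

The first component of a network in $\cF_m$ depends on $m(d+2)+1$ bounded parameters, with Lipschitz constant $\lesssim m$. So these components have an $\eta/8$-net whose cardinality has logarithm at most
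\[
Cmd\log(md/\eta)\le C(s)\,md\log^2d<J/8 .
\]
If every $u_\epsilon$ were within $\eta/4$ of such a component, two separated functions would be within $3\eta/8$ of one net point. This is impossible. Since $\eta^2\gtrsim1/m$, part (ii) follows. \qed

\section{Conclusion}
With constants polynomial in the dimension, the optimal sampling exponent for the squared error of arbitrary MIM minimizers is $6/7$ under the $L^2$ Dirichlet penalty. It is $1$ for the Neumann and Robin conditions, and for the Dirichlet condition once tangential derivatives are penalized. The optimal width exponent is $1$ in these three cases, and also under the $L^2$ Dirichlet penalty for solutions in $\cB^{2n+3}$. One exponent is left undetermined: under the $L^2$ Dirichlet penalty with solutions in $\cB^{2n+2+\beta}$ and $\beta<1$, our results place the width exponent between $6/(7-\beta)$ and $1$.

\appendix
\section{Neural-network approximation and sampling}\label{sec:app}

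\subsection{The proof of Lemma \ref{lem:rep}}
Let $|w|_1=1$. As $x$ ranges over $[0,1]^d$, the variable $z=w\cdot x$ ranges over an interval $I\ni0$ of length one. Let $I_\pm=I\cap\R_\pm$. For a smooth vector function $G$, Taylor's formula on $I$ reads
\begin{align*}
G(z)=\sum_{j=0}^p\frac{G^{(j)}(0)}{j!}z^j&+\frac1{p!}\int_{I_+}G^{(p+1)}(b)\,\sigma_p(z-b)\dd b\\
&+\frac{(-1)^{p+1}}{p!}\int_{I_-}G^{(p+1)}(b)\,\sigma_p(b-z)\dd b .
\end{align*}
On $[-1,1]$ the monomials are networks:
\begin{gather*}
z^2=\sigma_2(z)+\sigma_2(-z),\qquad4z=\sigma_2(1+z)-\sigma_2(1-z),\qquad z^3=\sigma_3(z)-\sigma_3(-z),\\
6z^2=\sigma_3(1+z)+\sigma_3(1-z)-2,\qquad6z=\sigma_3(1+z)-\sigma_3(1-z)-2z^3 .
\end{gather*}
Consequently
\begin{equation}\label{ridge}
G(w\cdot x)\in\cK\Big(C\sum_{j=0}^p|G^{(j)}(0)|+C\int_I|G^{(p+1)}|\Big).
\end{equation}
More precisely, suppose $|G^{(j)}|\le AK^j$ on $I$ for $j\le p+1$, with $K\ge\pi$. The total weight is then at most $A(K/2+K^2+K^3/2)$ for $p=2$, and at most $A(K+K^2/6+K^3/3+K^4/6)$ for $p=3$. The constant term is at most $A(1+K^2/6)$. In each case both quantities are at most $0.9AK^{p+1}$.

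Now let $u=\cos(\omega\cdot x+\vartheta)$, $K=\max\{\pi,|\omega|_1\}$ and $w=\omega/|\omega|_1$, with any $\ell^1$ unit vector $w$ if $\omega=0$. The associated vector is $\bs u=G(w\cdot x)$. Index its blocks $G_l$ by their order, $l=2k$ for $\phi_k$ and $l=2k+1$ for $\bs\psi_k$. Then $|G_l^{(j)}|\le K^{l+j}$ and $l\le2n+1-p$. Summing the geometric series, we may take $A=1.06K^{2n+1-p}$. So the constant term and the total weight of $\bs u$ are at most $K^{2n+2}$.

Put $z_0=w\cdot x_0$. The $j$th derivative of the $l$th block of $\bs u-D_t\bs u$, as a function of $z\in I$, satisfies
\begin{align*}
\big|G_l^{(j)}(z)-(1-t)^{l+j}G_l^{(j)}((1-t)z+tz_0)\big|&\le K^{l+j}\min\{2,(l+j+K)t\}\\
&\le CK^{l+j}(Kt)^\beta .
\end{align*}
Hence $\bs u-D_t\bs u\in\cK(CK^{2n+2+\beta}t^\beta)$. We integrate both representations against $\varpi$ in \eqref{barron}. The constant $c_0$ contributes only to $\bs c$ and is fixed by $D_t$. \qed

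\subsection{The proof of Lemma \ref{lem:app}}
If $m<4\cdot3^d$, then $m^{3/d}\le C$ and an $m$-term sample of $\bs u^*$ suffices. Otherwise let $J\ge1$ be the largest integer with $4(2J+1)^d\le m$. Then $J\ge m^{1/d}/20$.

Let $\Theta_1=\{|w|_1=1,\ |b|\le1\}$. The grid $\Theta_1\cap J^{-1}\mathbb Z^{d+1}$ has at most $2(2J+1)^d\le m/2$ points. Every $\theta=(w,b)\in\Theta_1$ is the mean of a random grid point $\theta'=(w',b')$ with $|\theta'-\theta|_\infty\le1/J$. To see this, let $s_i=J\sum_{j\le i}|w_j|$, take $U$ uniform on $[0,1)$, and put
\[
Jw_i'=\operatorname{sign}(w_i)\big(\lfloor s_i+U\rfloor-\lfloor s_{i-1}+U\rfloor\big),\qquad Jb'=\lfloor Jb+U\rfloor .
\]
Define $I_\theta=\E\,\sigma_p(w'\cdot x+b')$ and $G_\theta=\sigma_p(w\cdot x+b)-I_\theta$.

The $x$-derivatives of a neuron of order at most $p-2$ are $C^{1,1}$ in $\theta$. The corresponding derivatives of $G_\theta$ are therefore $\lesssim J^{-2}$ in modulus. For a multi-index $\iota$ of order $p-1$, the derivative of a neuron is $p!\,w^\iota\sigma_1(w\cdot x+b)$. Since $\sigma_1$ is Lipschitz and affine on each side of $0$,
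\[
|\partial^\iota G_\theta(x)|\lesssim J^{-2}+J^{-1}|w^\iota|\,\mathbf 1\{|w\cdot x+b|\le(d+1)/J\}.
\]
If $\iota_j\ge1$, then $|w^\iota|\le|w_j|$, so the square of the right side has integral $\lesssim J^{-3}$ in $x_j$. The only boundary terms of order $p-1$ in $Q_\alpha$ are tangential derivatives, so this estimate covers them too. Thus, for $|\bs a|=1$, we have $Q_\alpha(\bs aG_\theta)+\|G_\theta\|^2\lesssim J^{-3}$.

By Lemma \ref{lem:rep}, $\bs u^*=\bs c+\int I_\theta\dd\bs\nu+\int G_\theta\dd\bs\nu$ with $|\bs\nu|(\Theta)\le1$. Replace the last integral by an $\lfloor m/2\rfloor$-term sample. The result uses the grid neurons and $\lfloor m/2\rfloor$ others, with total weight at most $3$, so it belongs to $\cF_m$. By \eqref{maurey}, its expected loss is $\lesssim J^{-3}/m\lesssim m^{-1-3/d}$. \qed

\subsection{The proof of Lemma \ref{lem:gen}}
We use symmetrization, contraction and Dudley's chaining bound in their moment forms; see \cite{LT}.

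\begin{lemma}\label{lem:hull}
Let $P_N$ be the empirical measure of $N\ge3$ independent samples from $P$. Let $\mathcal H$ be the convex hull of $M\ge2$ functions bounded by $1$ in modulus, and put $\varrho^2=N^{-1}\log M\log^3N$. For $0<\kappa\le1$,
\[
\E\sup_{h\in\mathcal H}\big(|Ph^2-P_Nh^2|-\kappa Ph^2\big)_+\le C\varrho^2/\kappa .
\]
\end{lemma}

\begin{proof}
Fix the sample, and let $|h|_N=\max_j|h(X_j)|$. By Hoeffding's inequality, each $h\in\mathcal H$ is within $\epsilon$ in $|\cdot|_N$ of an average of $\lceil2\epsilon^{-2}\log(4N)\rceil$ generators. So the metric entropy of $\mathcal H$ at scale $\epsilon\le1$ is at most $C\epsilon^{-2}\log N\log M$.

For $r\ge\varrho$, let
\[
\mathcal H_r=\{h\in\mathcal H:Ph^2\le r^2\},\qquad Z_r=\sup_{\mathcal H_r}|Ph^2-P_Nh^2|,\qquad R^2=\sup_{\mathcal H_r}P_Nh^2\le r^2+Z_r ,
\]
with empty suprema equal to zero. Consider $T_h=N^{-1}\sum_j\varepsilon_jh(X_j)^2$, with independent random signs $\varepsilon_j$. On $\mathcal H_r$ its increments are subgaussian for the metric $2RN^{-1/2}|h-h'|_N$. They also satisfy $|T_h-T_{h'}|\le2R|h-h'|_N$. Chaining down to the scale $N^{-1/2}$ gives
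\[
\Big(\E_\varepsilon\sup_{\mathcal H_r}|T_h|^4\Big)^{1/4}\le\frac{CR}{\sqrt N}\Big(1+\int_{N^{-1/2}}^1\frac{\sqrt{\log N\log M}}\epsilon\dd\epsilon\Big)\le CR\varrho .
\]
By symmetrization, $\|Z_r\|_{L^4}\le C\varrho\,(r^2+\|Z_r\|_{L^4})^{1/2}$. Hence $\|Z_r\|_{L^4}\le C\varrho r$.

Put $r_j=2^j\varrho/\kappa$. The supremum in the statement is at most $Z_{r_0}+\sum_{j\ge1}(Z_{r_j}-\kappa r_{j-1}^2)_+$. Since $(z-a)_+\le z^4/a^3$ for $z\ge0$ and $a>0$, its expectation is at most $C\sum_{j\ge0}4^{-j}\varrho^2/\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gen}]
The form $Q_\alpha(\bs v)$ is a sum of at most $2n(d+1)$ terms $P(\mathcal A\bs v)^2$, with weights $1$ or $2d\lambda$. Here $P$ is the uniform distribution on $\Omega$ or $\partial\Omega$, and $\mathcal A$ is a scalar differential operator of order at most $p-1$ with bounded coefficients. Fix one term, and let $N'\in\{N,\widehat N\}$ be its sample size.

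Let $\bs h$ range over the coordinate unit vectors of the output space and their products with $\sigma_p(w\cdot x+b)$, $(w,b)\in\Theta$. By \eqref{bounded}, the functions $\pm\mathcal A\bs h$ and $\pm t^{-1}\mathcal A(\bs h-D_t\bs h)$ are uniformly $\lesssim1$ in modulus. They are Lipschitz in $(w,b)$ for the uniform norm, with constant $\lesssim1/t$. For $\bs v\in\mathcal V_t$, the function $\mathcal A\bs v$ is a mixture of them with total mass $\lesssim1$.

Restrict $(w,b)$ to a net of $\Theta$ with mesh $t/N'$. Then $\mathcal A\bs v/(Cd^c)$ is within $1/N'$, uniformly, of the convex hull of $M$ fixed functions bounded by $1$, where $\log M\lesssim\log(N'/t)\lesssim\log N'$. This approximation changes the quantity in Lemma \ref{lem:hull} by at most $C/N'$. The term under consideration therefore contributes $\lesssim\log^4N'/(\kappa N')\le C\rho/\kappa$. Summing over the terms gives $\E\,\Xi_{t,\kappa}\lesssim\rho/\kappa$.

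Finally, $Y\le4\sup_\Theta|(P_N-P)\sigma_p(w\cdot x+b)|$. The function $\sigma_p$ vanishes at $0$ and has Lipschitz constant $\lesssim1$ on the relevant interval. Symmetrization and contraction give
\[
\E Y^2\lesssim\E\Big|\frac1N\sum_{j=1}^N\varepsilon_j(X_j,1)\Big|^2\lesssim\frac1N.\qedhere
\]
\end{proof}

\end{document}
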